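\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\maj}[1]{\lceil #1\rceil^{+}}
\DeclareMathOperator{\re}{Re}

\title{A Dimension-Free Converse to the M-Hurwitz Condition for Pruned Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The M-Hurwitz condition, a weighted form of diagonal dominance, certifies that a neural network is contracting and remains so when connections between neurons are removed. It ignores the signs of these connections and can be very conservative for an individual network.

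This paper shows that the condition is necessary, up to a universal constant, for contractivity under arbitrary pruning. We consider Hopfield and firing-rate networks with unit dissipation rates and activation slopes ranging over $[0,1]$. If every pruned network is contracting, in a norm that may depend on the pruning, then the M-Hurwitz condition holds after the weights are divided by $120$, regardless of size, topology, and signs. For linear stability in place of contractivity, the only exception is a reciprocal pair of synapses of opposite signs. Stability under pruning is characterized, within the same constant, by the M-Hurwitz condition on the subnetworks without such pairs, and this condition makes every pruned network Lyapunov diagonally stable. When short loops carry negligible weight, the constant improves to $2+o(1)$, which is optimal. Finally, while one Perron root approximates the contractivity margin under pruning, the stability margin of an $n$-neuron network is NP-hard to approximate within $2^n$.
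\end{abstract}

\section{Introduction}

\textbf{Motivation from neuroscience, machine learning, and large-scale systems.}
Synapses in the brain fail and are eliminated, and artificial networks are pruned after training. A stability certificate is therefore more useful if it survives the loss of connections. In large-scale systems this requirement is known as \emph{connective stability}~\cite{Siljak}. Its standard test replaces all couplings by their absolute values and asks that the resulting Metzler matrix be Hurwitz.

Davydov, Proskurnikov, and Bullo~\cite{DPB} call this test the \emph{M-Hurwitz condition} and show that it makes Hopfield and firing-rate networks contracting in weighted $\ell_1$ and $\ell_\infty$ norms. They single out robustness to pruning as an advantage of these norms, and give a Lyapunov diagonally stable network that loses stability when one synapse is deleted. The advantage has a high price. For $n$ fully connected neurons with weights $\pm s$ of random signs, Euclidean tests allow $s$ of order $n^{-1/2}$, while the M-Hurwitz condition requires $s$ of order $n^{-1}$. Could a better norm, or a test that uses the signs, give the same robustness at a much lower price?

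\textbf{A converse theory for pruned networks.}
We show that it cannot. The converse would be immediate if the perturbations could change signs, since the absolute value of the synaptic matrix would then be admissible. Pruning can neither change the sign of a weight nor reduce a weight gradually. It can isolate one feedback cycle, but this yields a converse that loses a factor of order $n$. To lose only a constant, one must turn the combined weight of many long, overlapping cycles, possibly all negative, into an unstable eigenvalue.

\textbf{Literature review.}
Sufficient conditions of diagonal dominance type for contractivity appear in~\cite{FK,KES,DPB}. Euclidean conditions that exploit signs are given in~\cite{CGDRB} for symmetric weights and in~\cite{GPKB} for general weights. They concern a given synaptic matrix, as does the theorem of~\cite{FT} that Lyapunov diagonal stability implies global stability. Necessity of diagonal dominance is classical for nonnegative couplings~\cite{Siljak}, and exact robustness margins are known for couplings of arbitrary sign or phase subject to bounds on their magnitudes~\cite{KHP}. We are not aware of a dimension-free converse for the deletion of couplings with prescribed signs.

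A second line of work relates stability to cycles. By the Quirk--Ruppert theorem~\cite{QR}, a sign pattern with negative diagonal is stable for all magnitudes if and only if its only cycles, apart from self-loops, are negative cycles of length two. Diagonal stability has been characterized on trees~\cite{BH}, rings~\cite{AS}, and cactus graphs~\cite{Arcak}. In ecology, the weights of long loops serve as an empirical indicator of stability~\cite{NHR}, and a local form of sign stability has been used for sparse random graphs~\cite{VNC}.

\textbf{Contributions.}
First, for unit dissipation rates and slopes ranging over $[0,1]$, we prove that the M-Hurwitz condition is necessary for contractivity under pruning up to the factor $120$ (Theorem~\ref{thm:contr}). The hypothesis is only that each pruned network is incrementally stable, so the conclusion does not depend on a choice of norm.

Second, we determine within the same factor the largest spectral abscissa that pruning can produce from an arbitrary real matrix (Theorem~\ref{thm:stab}). This is a quantitative Quirk--Ruppert theorem for all graphs. Its sufficiency half is a new criterion for diagonal stability, which allows arbitrarily strong excitatory-inhibitory pairs.

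Third, we find the optimal factor, namely $2$, in the limit where short loops are negligible (Theorem~\ref{thm:diffuse}). We also show that excitatory-inhibitory pairs make the stability margin NP-hard to approximate (Theorem~\ref{thm:hard}). Unequal dissipation rates are covered when the time constants are unknown (Corollary~\ref{cor:time}).

The proofs borrow several classical ideas: the Gruber--Kunz induction for polymer models~\cite{GK}, color coding~\cite{AYZ}, loop erasure~\cite{Lawler}, the waterbed effect~\cite{FZ}, and matrix balancing~\cite{EHRS}. The hardness proof adapts the idea behind the hardness of detecting negative cycles in mixed graphs~\cite{AP}.

\textbf{Notation.}
We write $\alpha(A)$ for the spectral abscissa, $\rho(A)$ for the spectral radius, $|A|$ for the entrywise absolute value, and $\circ$ for the entrywise product. The matrix $\maj{A}$ has off-diagonal entries $|A_{ij}|$ and diagonal entries $\max\{A_{ii},0\}$. The diagonal matrix with diagonal $\eta$ is $[\eta]$, the standard basis vectors are $\ee_i$, and $\one$ is the all-ones vector. Matrix inequalities are entrywise and logarithms are natural.

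\section{Preview of main results}\label{sec:preview}

We study the Hopfield and firing-rate networks
\begin{align}
\dot x&=-x+A\Phi(x)+u, \label{eq:H}\\
\dot x&=-x+\Phi(Ax+u), \label{eq:FR}
\end{align}
with synaptic matrix $A\in\R^{n\times n}$ and input $u$.

\begin{assumption}\label{ass}
$\Phi(x)=(\phi_1(x_1),\dots,\phi_n(x_n))$, and the difference quotients of each $\phi_i$ have infimum $0$ and supremum $1$.
\end{assumption}

ReLU and $\tanh$ satisfy this assumption. We call a network \emph{incrementally stable} if there is a constant $\kappa$ such that, for every piecewise continuous input, any two solutions satisfy $\|x(t)-\tilde x(t)\|\le\kappa\|x(0)-\tilde x(0)\|$ for all $t\ge0$. Contractivity in any input-independent norm implies this property.

A \emph{pruning} of $A$ is a matrix $E\circ A$ with $E\in\{0,1\}^{n\times n}$. In particular, self-connections may be deleted if there are any. An \emph{attenuation} is a matrix $E\circ A$ with $E\in[0,1]^{n\times n}$. A pair $\{i,j\}$ is \emph{antagonistic} if $A_{ij}A_{ji}<0$. Define
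\begin{align*}
\alpha^*(A)&=\max\{\alpha(B): B\text{ is a pruning of }A\},\\
\nu(A)&=\rho(\maj{A}),\\
\omega(A)&=\max\{\nu(B): B\text{ is a pruning of }A\\
&\hspace{4.6em}\text{without antagonistic pairs}\}.
\end{align*}
These quantities are nonnegative and positively homogeneous. We have $\omega(A)\le\nu(A)$, with equality if $A$ has no antagonistic pair. The inequality $\nu(A)<1$ says that $-I+B$ is M-Hurwitz for every pruning $B$. When the diagonal of $A$ is zero, it is exactly the M-Hurwitz condition on $-I+A$.

\begin{theorem}[Contractivity under pruning]\label{thm:contr}
Consider either~\eqref{eq:H} or~\eqref{eq:FR} under Assumption~\ref{ass}.
\begin{enumerate}
\item If $\nu(A)<1$, then the networks given by all attenuations of $A$ are contracting in a common weighted $\ell_1$ norm for~\eqref{eq:H}, or $\ell_\infty$ norm for~\eqref{eq:FR}.
\item If the network given by each pruning of $A$ is incrementally stable, then $\nu(A)<120$.
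\end{enumerate}
\end{theorem}

Statement (i) is known~\cite{DPB}, and statement (ii) is its converse. For linear stability the answer is different, because an isolated antagonistic pair is stable at every gain. The next theorem shows that this is the only exception. It involves the weighted Euclidean log norm $\mu_{2,[\eta]}$, recalled in Section~\ref{sec:review}.

\begin{theorem}[Stability under pruning]\label{thm:stab}
For every $n$ and every $A\in\R^{n\times n}$,
\begin{equation}\label{eq:chain}
\alpha^*(A)\le\sup_B\inf_{\eta>0}\mu_{2,[\eta]}(B)\le\omega(A)\le120\,\alpha^*(A),
\end{equation}
where $B$ ranges over the attenuations of $A$.
\end{theorem}

Thus, if $-I+B$ is merely Hurwitz for every pruning $B$, then $-I+B/120$ is Lyapunov diagonally stable for every attenuation $B$.

\begin{theorem}[Networks with weak short loops]\label{thm:diffuse}
For each $\eps>0$ there are an integer $g$ and a number $\delta>0$ with the following property. If a real square matrix $A$, of any size, satisfies
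\begin{equation}\label{eq:diffuse}
(|A|^k)_{vv}\le\delta\,\rho(|A|)^k\quad\text{for all $v$ and }1\le k\le g,
\end{equation}
then $\rho(|A|)\le(2+\eps)\,\alpha^*(A)$. The number $2$ cannot be replaced by a smaller one.
\end{theorem}

Condition~\eqref{eq:diffuse} holds for graphs without short cycles. It also holds when the row sums of $|A|$ are bounded by a fixed multiple of $\rho(|A|)$ and the individual entries are small enough relative to $\rho(|A|)$. For instance, let all entries of $A$ be $\pm s$, with $n$ large. Whatever the signs, every pruning is contracting if $s<1/n$, and some pruning is linearly unstable if $s>(2+\eps)/n$.

\begin{theorem}[Complexity]\label{thm:hard}
It is NP-hard to distinguish $\omega(A)<1$ from $\alpha^*(A)\ge2^n$ for rational $n\times n$ matrices $A$. This holds even if the diagonal is zero and $A$ obeys Dale's law, i.e., each column is nonnegative or nonpositive.
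\end{theorem}

By Theorem~\ref{thm:contr}, the largest gain at which all prunings are contracting lies between $1/\nu(A)$ and $120/\nu(A)$. The corresponding gain for linear stability is $1/\alpha^*(A)$. By Theorems~\ref{thm:stab} and~\ref{thm:hard}, it has no polynomial-time approximation within a factor $2^n$ unless $\mathrm P=\mathrm{NP}$.

\begin{example}
Let
\[
A=\begin{bmatrix}0&-s&s\\ s&0&15\\ -s&-15&0\end{bmatrix},\qquad s>0.
\]
Then $\omega(A)=(15s^2)^{1/3}$ and $\nu(A)\ge15$. The case $s=1$ is the example of~\cite[Section~II]{DPB} that is destabilized by one deletion. For $s=1/5$ the M-Hurwitz condition still fails, but $\omega(A)<1$, so $-I+B$ is diagonally stable for every attenuation $B$.
\end{example}

Section~\ref{sec:novel} proves Theorems~\ref{thm:stab} and~\ref{thm:diffuse}, and Section~\ref{sec:nn} proves Theorem~\ref{thm:contr}. The technical results and Theorem~\ref{thm:hard} are proved in the Appendix.

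\section{Review of relevant matrix analysis}\label{sec:review}

\subsection{Log norms}
For $\eta>0$, let $\mu_{p,[\eta]}$ be the log norm induced by $x\mapsto\|[\eta]x\|_p$. It is an upper bound on the spectral abscissa, and
\[
\mu_{2,[\eta]}(A)=\max_{\|x\|_2=1}x^\top[\eta]A[\eta]^{-1}x .
\]
A matrix is \emph{Lyapunov diagonally stable} (LDS) if this quantity is negative for some $\eta$. For every nonnegative matrix $N$ and $p\in[1,\infty]$,
\begin{equation}\label{eq:SW}
\inf_{\eta>0}\mu_{p,[\eta]}(N)=\rho(N);
\end{equation}
see~\cite{SW} and~\cite[Lemma~2]{DPB}.

\subsection{Cycles and the Perron root}
The graph of $A$ has an edge $(i,j)$ whenever $A_{ij}\ne0$. The \emph{weight} $w(\gamma)$ of a walk $\gamma$ is the product of the numbers $|A_{ij}|$ along it, and its \emph{sign} is the product of their signs. A \emph{cycle} is a simple directed cycle of length at least two. Antagonistic pairs are the negative cycles of length two, and we call all other cycles \emph{essential}.

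For a node $v$, let $c_{v,k}$ be the total weight of the essential cycles of length $k$ through $v$, and put
\[
c_v(z)=\sum_{k\ge2}c_{v,k}z^k,\qquad
\beta_v=\sum_{j:\,A_{vj}A_{jv}<0}|A_{vj}A_{jv}| .
\]
The following bound is the Gruber--Kunz criterion~\cite{GK}, applied to a determinant.

\begin{lemma}[Cycles bound the Perron root]\label{lem:GK}
Let $a_+=\max\{0,A_{11},\dots,A_{nn}\}$. For every $t>0$,
\begin{align}
\nu(A)&\le a_++t\max_v\big(1+c_v(1/t)+\beta_v/t^2\big),\label{eq:GK1}\\
\omega(A)&\le a_++t\max_v\big(1+c_v(1/t)\big).\label{eq:GK2}
\end{align}
\end{lemma}

\section{Novel results on pruned matrices}\label{sec:novel}

\subsection{Diagonal stability with antagonistic pairs}

\begin{proposition}[Diagonal stability criterion]\label{prop:LDS}
Every $A\in\R^{n\times n}$ satisfies $\inf_{\eta>0}\mu_{2,[\eta]}(A)\le\omega(A)$.
\end{proposition}

Without antagonistic pairs, this reduces to the familiar bound by $\nu(A)$. In general, the weights $\eta$ must make the two terms of each strong antagonistic pair nearly cancel. We obtain them from an equilibrium of a two-player game.

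\subsection{Negative feedback through one node}
The converse rests on the case in which all cycles through a distinguished node $v$ are negative and all other cycles are positive.

\begin{definition}[Loop matrix]
A \emph{loop matrix} is a matrix that, with $v$ listed first, has the form
\[
B=\begin{bmatrix}0&a^\top\\-b&N\end{bmatrix},\qquad a,b,N\ge0,\quad a^\top b=0,
\]
and satisfies $\alpha^*(B)\le1$.
\end{definition}

Every pruning of a loop matrix is a loop matrix. Deleting $a$ and $b$ shows that $\rho(N)\le1$. An \emph{excursion} is a walk from $v$ back to $v$ that does not visit $v$ in between. Writing $|\gamma|$ for length, the series
\[
H_B(z)=z^2a^\top(I-zN)^{-1}b=\sum_{\text{excursions }\gamma}w(\gamma)z^{|\gamma|}
\]
converges for $|z|<1$. A Schur complement gives
\begin{equation}\label{eq:schur}
\det(\lambda I-B)=\lambda\det(\lambda I-N)\big(1+H_B(1/\lambda)\big)
\end{equation}
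for $|\lambda|>1$. Consequently
\begin{equation}\label{eq:zerofree}
1+H_B(1/\lambda)\ne0\qquad\text{whenever }\re\lambda>1 .
\end{equation}

We want a bound on $H_B$ that is independent of $B$. Property~\eqref{eq:zerofree} alone cannot give one, since $\exp(sz^3)-1$ has that property for every $s>0$. We will also use~\eqref{eq:zerofree} for the prunings of $B$. Let $h_k$ be the total weight of the cycles of length $k$ through $v$ in $B$, so that $h_2=0$.

\begin{lemma}[Short cycles]\label{lem:short}
Every loop matrix satisfies $h_k\le8k^{k-1}$ for $k\ge3$.
\end{lemma}

\begin{lemma}[Removal of short excursions]\label{lem:long}
Let $B$ be a loop matrix, $L\ge4$ an integer, $0<\eps\le1/2$, and $0<x<1-\eps$. Suppose that
\begin{equation}\label{eq:large}
H_B(x)>\Big(\frac{L}{\eps(1-x)}\Big)^{L}.
\end{equation}
Then $B$ has a pruning $B'$ in which every excursion is longer than $L$ and $H_{B'}(x/(1-\eps))\ge1/2$.
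\end{lemma}

\begin{lemma}[Waterbed estimate]\label{lem:water}
Let $F(z)=\sum_{k\ge L}f_kz^k$, with $L\ge1$ and $f_k\ge0$, converge for $|z|<1$. Suppose that $1+F(1/\lambda)\ne0$ for $\re\lambda>1$. If $0<x<y<1$ and $F(x)\ge1/2$, then
\[
\log(1+F(y))\ge\tfrac1{25}(2-x/y)^L .
\]
\end{lemma}

Together, the last two lemmas say that if $H_B$ is large at one point, then it is almost exponentially larger at a nearby point. Repeating this step would force a singularity inside the unit disk.

\begin{proposition}[Uniform bound on the loop gain]\label{prop:H}
Every loop matrix $B$ satisfies
\begin{enumerate}
\item $H_B(1-4/m)\le m^{4m^2}$ for every integer $m\ge20$,
\item $H_B(1/10)\le47^{21}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $H=H_B$. Apply Lemma~\ref{lem:water} to the function $H_{B'}$ from Lemma~\ref{lem:long}, and note that $H_{B'}\le H$ on $[0,1)$. This shows that, for $x/(1-\eps)<y<1$, inequality~\eqref{eq:large} implies
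\begin{equation}\label{eq:step}
\log(1+H(y))\ge\frac1{25}\Big(2-\frac{x}{(1-\eps)y}\Big)^L .
\end{equation}

For (i), define
\[
m_j=2^jm,\quad x_0=1-\frac4m,\quad x_{j+1}=\frac{x_j}{(1-1/m_j)^{2}}.
\]
Since $\prod_{j\ge0}(1-1/m_j)^2>1-4/m$, the points $x_j$ increase to a limit $x_\infty<1$. Suppose that $H(x_j)>m_j^{4m_j^2}$. Take $x=x_j$, $y=x_{j+1}$, $\eps=1/m_j$, and $L=m_j^2$. Then $1-x\ge\eps$, so~\eqref{eq:large} holds, and~\eqref{eq:step} gives
\begin{align*}
\log(1+H(x_{j+1}))&\ge\tfrac1{25}(1+1/m_j)^{m_j^2}\ge 2^{m_j}/25\\
&>1+16m_j^2\log(2m_j).
\end{align*}
The last inequality holds at $20$, where its two sides are about $41943$ and $23610$. It persists for larger integers, because the left side doubles at each step and the right side does not. Hence $H(x_{j+1})>m_{j+1}^{4m_{j+1}^2}$. If (i) failed, induction would give $H(x_j)\to\infty$, contradicting $H(x_\infty)<\infty$.

For (ii), take $x=1/10$, $\eps=1/2$, $y=4/5$, and $L=21$. If $H(1/10)>47^{21}$, then~\eqref{eq:large} holds and
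\[
\log(1+H(4/5))\ge1.75^{21}/25>5000.
\]
But (i) with $m=20$ gives $\log(1+H(4/5))\le1+1600\log20<4800$.
\end{proof}

\subsection{Cycle weights of matrices that are stable under pruning}

\begin{theorem}[Cycle bound]\label{thm:cycles}
Let $A\in\R^{n\times n}$ satisfy $\alpha^*(A)\le1$. For every node $v$,
\begin{enumerate}
\item $c_v(1/115)<0.025$,
\item $c_v(1/2-2/m)\le1+2m^{4m^2}$ for every integer $m\ge20$.
\end{enumerate}
\end{theorem}

\begin{proof}
Split $c_v=c_v^++c_v^-$, and likewise $c_{v,k}$, according to the signs of the cycles. Fix $s\in\{1,-1\}$. Let $\sigma_v=1$, and let $\sigma_i$, $i\ne v$, be independent uniform signs. Delete the diagonal of $A$, and keep
\begin{itemize}
\item an edge $(i,j)$ with $j\ne v$ if $\sigma_i\sigma_jA_{ij}>0$,
\item an edge $(i,v)$ if $s\sigma_iA_{iv}>0$.
\end{itemize}
A cycle through $v$ of length $k$ and sign $s$ survives for exactly one choice of signs on its other nodes, hence with probability $2^{1-k}$. Conjugation by $[\sigma]$ commutes with pruning, and it turns the pruned matrix into
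\[
B=\begin{bmatrix}0&a^\top\\ sb&N\end{bmatrix},\qquad a,b,N\ge0,\quad\alpha^*(B)\le1 .
\]

Let $s=1$. Then $B\ge0$ and $\rho(N)\le\rho(B)\le1$. Identity~\eqref{eq:schur} holds with $1-H_B$ in place of $1+H_B$, and both determinants are positive for real $\lambda>1$. Thus $H_B(z)<1$ on $(0,1)$. Taking expectations and letting $z\to1$ gives
\begin{equation}\label{eq:pos}
c_v^+(1/2)\le1/2 .
\end{equation}

Let $s=-1$. In addition, for each $j\ne v$, delete one of $(v,j)$ and $(j,v)$ according to an independent fair coin. Now every outcome $B$ is a loop matrix. A negative cycle through $v$ of length $k\ge3$ survives with probability $2^{-k-1}$, so $\mathbb E\,h_k\ge2^{-k-1}c^-_{v,k}$. Lemma~\ref{lem:short} and the inequality $\sum_kh_kx^k\le H_B(x)$ yield
\begin{equation}\label{eq:neg}
c^-_{v,k}\le\frac{16}{k}(2k)^k,\qquad c_v^-(x/2)\le2\,\mathbb E\,H_B(x).
\end{equation}
Statement (ii) follows from~\eqref{eq:pos}, \eqref{eq:neg}, and Proposition~\ref{prop:H}(i).

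For (i), inequality~\eqref{eq:pos} gives $c_v^+(1/115)\le\frac12(2/115)^2<0.001$. The function $k\mapsto(2k/115)^k$ is log-convex and is below $4\cdot10^{-4}$ at $k=3$ and $k=49$. Since $\sum_{k=3}^{49}1/k<3$, the first bound in~\eqref{eq:neg} shows that negative cycles of these lengths contribute less than $0.02$. By the second bound and Proposition~\ref{prop:H}(ii), we have $c^-_{v,k}\le2\cdot47^{21}\cdot20^k$. The remaining cycles therefore contribute at most
\[
2\cdot47^{21}\sum_{k\ge50}(20/115)^k<0.004. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
The first inequality in~\eqref{eq:chain} holds because log norms bound the spectral abscissa.

For the second, let $B$ be an attenuation of $A$. If $B'$ is a pruning of $B$ without antagonistic pairs, then the pruning $A'$ of $A$ with the same support has none either, and $\maj{B'}\le\maj{A'}$. Hence $\omega(B)\le\omega(A)$, and we apply Proposition~\ref{prop:LDS} to $B$.

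For the third, by homogeneity it suffices to show that $\alpha^*(A)\le1$ implies $\omega(A)\le120$. Keeping a single diagonal entry shows that $a_+\le1$. Theorem~\ref{thm:cycles}(i) and~\eqref{eq:GK2} then give $\omega(A)\le1+115\cdot1.025<120$.
\end{proof}

\begin{remark}[Quantitative sign stability]
Let $A$ have zero diagonal, and let $\chi(A)$ be the infimum of those $t>0$ for which $c_v(1/t)\le1$ at every node. Theorems~\ref{thm:stab} and~\ref{thm:cycles}, with~\eqref{eq:GK2}, give
\[
\chi(A)/115\le\alpha^*(A)\le2\chi(A).
\]
The Quirk--Ruppert condition is the case $\chi(A)=0$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:diffuse}]
Put $t=2+\eps/2$, and choose $m\ge20$ such that $r=1/2-2/m>1/t$. Suppose that $A$ satisfies~\eqref{eq:diffuse} with $g\ge2$ but violates the conclusion. Scale $A$ so that $\rho(|A|)=2+\eps$ and $\alpha^*(A)<1$.

For $k\le g$, the cycles of length $k$ through $v$ have total weight at most $\delta(2+\eps)^k$. For longer cycles we use Theorem~\ref{thm:cycles}(ii). Thus $c_v(1/t)+\beta_v/t^2\le\theta$, where
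\[
\theta=g\delta(2+\eps)^g+(rt)^{-g}\big(1+2m^{4m^2}\big).
\]
Since $|A_{vv}|\le\delta(2+\eps)$, inequality~\eqref{eq:GK1} for the off-diagonal part of $A$ gives
\[
2+\eps=\rho(|A|)\le\delta(2+\eps)+t(1+\theta).
\]
Choosing first $g$ large and then $\delta$ small, depending only on $\eps$, makes this impossible.

For sharpness, take $A=-(s/n)\one\one^\top$ with $s>0$. It has $\rho(|A|)=s$ and satisfies~\eqref{eq:diffuse} for $n\ge1/\delta$. Every attenuation has the form $-\frac{s}{2n}\one\one^\top+R$ with $|R_{ij}|\le\frac{s}{2n}$. Its Euclidean log norm is at most $\|R\|_2\le s/2$, so $\alpha^*(A)\le s/2$.
\end{proof}

In this example $\nu(A)=\omega(A)=s(n-1)/n$. If $s<2$, all pruned networks are contracting in the Euclidean norm, since their Jacobians are $-I$ plus an attenuation of $A$. The best constants in Theorems~\ref{thm:contr} and~\ref{thm:stab} therefore lie between $2$ and $120$.

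\section{Pruned neural network dynamics}\label{sec:nn}

\subsection{Necessity of the M-Hurwitz condition}
For a synaptic matrix $B$ and a vector $d$ of slopes, put $J(d)=-I+B[d]$ for~\eqref{eq:H} and $J(d)=-I+[d]B$ for~\eqref{eq:FR}. The next lemma records the standard fact that inputs can switch between these Jacobians.

\begin{lemma}[Switching the slopes]\label{lem:switch}
Under Assumption~\ref{ass}, suppose that the network with synaptic matrix $B$ is incrementally stable with constant $\kappa$. Then
\[
\big\|e^{t_rJ(d^r)}\cdots e^{t_1J(d^1)}\big\|\le\kappa
\]
for all $r\ge1$, $t_i\ge0$, and $d^i\in\{0,1\}^n$.
\end{lemma}

\begin{proof}
Each $\phi_i$ is the integral of its derivative, whose essential infimum and supremum are $0$ and $1$. By continuity, it suffices to prove the bound when $[d^i]=D\Phi(\xi^i)$ at points $\xi^i$ where $\Phi$ is differentiable.

Let $\xi(t)$ rest at $\xi^1,\dots,\xi^r$ for the times $t_1,\dots,t_r$, and move linearly between consecutive points in time $\tau$. For~\eqref{eq:H}, the input $u=\dot\xi+\xi-B\Phi(\xi)$ makes $\xi$ a solution. Its difference $y$ from any other solution obeys
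\[
\dot y=-y+B\big(\Phi(\xi+y)-\Phi(\xi)\big).
\]
For~\eqref{eq:FR}, let $x$ solve $\dot x=-x+\Phi(\xi)$ and take $u=\xi-Bx$. Then $x$ is a solution, and the difference obeys
\[
\dot y=-y+\Phi(\xi+By)-\Phi(\xi).
\]
In both cases $\|\dot y\|$ is at most a constant times $\|y\|$, so each transition changes $y$ by $O(\tau)\|y\|$. The flow during the $i$-th rest has derivative $e^{t_iJ(d^i)}$ at $y=0$. Let $\tau\to0$, and then let $y(0)\to0$ along an arbitrary direction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contr}]
For (i), choose $r\in(\nu(A),1)$ and, by~\eqref{eq:SW}, a vector $\eta$ with $\mu_{1,[\eta]}(\maj{A})\le r$. For every attenuation $B$ and $d\in[0,1]^n$ we have $\maj{B[d]}\le\maj{A}$. Hence $\mu_{1,[\eta]}(-I+B[d])\le r-1<0$, which implies contractivity of~\eqref{eq:H}~\cite[Section~V]{DPB}. The argument for~\eqref{eq:FR} uses $\mu_{\infty,[\eta]}$ in the same way.

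For (ii), Lemma~\ref{lem:switch} with $d=\one$ gives $\alpha(B)\le1$ for every pruning $B$. Thus $\alpha^*(A)\le1$ and $a_+\le1$.

It remains to bound $\beta_v$. Suppose $\beta_v>0$, and keep only the antagonistic pairs that contain $v$. This pruning is $B=X+Y$, where
\[
X=b\,\ee_v^\top,\quad Y=\ee_va^\top,\quad a_v=b_v=0,\quad a^\top b=-\beta_v .
\]
In either model, $-I+X$ and $-I+Y$ are the matrices $J(d)$ for $d=\ee_v$ and $d=\one-\ee_v$, in some order. Since $X^2=Y^2=0$, Lemma~\ref{lem:switch} shows that the powers of $e^{-2}(I+X)(I+Y)$ are bounded. On the invariant plane with basis $\ee_v,b$, the product $(I+X)(I+Y)$ acts as
\[
\begin{bmatrix}1&-\beta_v\\1&1-\beta_v\end{bmatrix}.
\]
This matrix has determinant $1$ and trace $2-\beta_v$, and its eigenvalues have modulus at most $e^2$. Hence $\beta_v\le2+e^2+e^{-2}<10$. Now~\eqref{eq:GK1} and Theorem~\ref{thm:cycles}(i) give
\[
\nu(A)\le1+115\,(1.025+10/115^2)<120. \qedhere
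\]
\end{proof}

\begin{remark}[Removing neurons is not enough]
Let $A$ be a Hadamard matrix divided by $2\sqrt n$. All principal submatrices have spectral norm at most $1/2$, so the network remains contracting when neurons are removed. Yet $\nu(A)\ge(n-1)/(2\sqrt n)$.
\end{remark}

\subsection{Unequal dissipation rates and unknown time constants}
Consider the Hopfield network
\begin{equation}\label{eq:general}
T\dot x=-Cx+B\Phi(x)+u,
\end{equation}
where $C$ and $T$ are positive diagonal matrices. We use the following result of Forti and Tesi~\cite{FT}. If the activations have slopes in $[0,1]$ and $T^{-1}(-C+B)$ is LDS, then~\eqref{eq:general} has a unique, globally asymptotically stable equilibrium for every constant $u$.

\begin{corollary}[Unknown time constants]\label{cor:time}
Fix $A$ and $C$, and let Assumption~\ref{ass} hold.
\begin{enumerate}
\item If $\omega(C^{-1}A)<1$, then~\eqref{eq:general} has a unique, globally asymptotically stable equilibrium for every $T$, every attenuation $B$ of $A$, and every constant $u$.
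\item If $T^{-1}(-C+B)$ is Hurwitz for every $T$ and every pruning $B$ of $A$, then $\omega(C^{-1}A)<120$.
\item If~\eqref{eq:general} is incrementally stable for every $T$ and every pruning $B$ of $A$, then $\nu(C^{-1}A)<120$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the matrix $-I+C^{-1}B$ is LDS by Theorem~\ref{thm:stab}. Left multiplication by the positive diagonal matrix $T^{-1}C$ preserves this property. For (ii) and (iii), take $T=C$ and apply Theorems~\ref{thm:stab} and~\ref{thm:contr} to $C^{-1}A$.
\end{proof}

When $A$ has zero diagonal, (ii) applies to an arbitrary linear interconnection with negative diagonal that is connectively stable for all time constants.

\begin{remark}[Fixed, widely separated time constants]\label{rem:separated}
Statement (ii) fails if stability is assumed for just one arbitrary $T$. Let $C=I$ and $T=[(\tau,1,1)]$, and let $A$ be a negative cycle of length three and weight $\tau$. The characteristic polynomial is proportional to $(\tau s+1)(s+1)^2+\tau$, which is Hurwitz by the Routh test. All proper prunings are acyclic. Nevertheless, $\omega(A)=\tau^{1/3}$ is unbounded.
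\end{remark}

\subsection{Discrete-time networks}
In discrete time, antagonistic pairs are no exception even for linear stability.

\begin{corollary}\label{cor:discrete}
Every real square matrix $A$ has a pruning $B$ with $\rho(B)\ge\rho(|A|)/120$.
\end{corollary}

\begin{proof}
By homogeneity, it suffices to show that $\rho(|A|)\le120$ when all prunings have spectral radius at most $1$. In that case $\alpha^*(A)\le1$ and $|A_{ii}|\le1$. The pruning $X+Y$ used above has eigenvalues $\pm\mathrm i\sqrt{\beta_v}$, so $\beta_v\le1$. Apply~\eqref{eq:GK1} and Theorem~\ref{thm:cycles}(i) to the off-diagonal part of $A$, and add $1$ for the diagonal.
\end{proof}

\section{Discussion}
For networks with unit dissipation rates and slopes ranging over $[0,1]$, no certificate of contractivity under arbitrary pruning can admit weights more than a constant factor larger than those admitted by the weighted $\ell_1$ and $\ell_\infty$ tests. The much larger gains allowed by Euclidean tests thus rely on cancellations that pruning can destroy. If only stability is required, strong excitatory-inhibitory pairs can be tolerated, and $\omega(A)$ measures their effect up to a constant.

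Three questions remain. The first is the best constant between $2$ and $120$. The second is to characterize stability under pruning for fixed, widely separated time constants, where Remark~\ref{rem:separated} shows that the answer changes. The third concerns restricted pruning: our converse allows any set of synapses to be deleted, and it does not cover the loss of a small or random fraction.

\appendices
\section{Proofs of technical results}

\subsection{Proof of Lemma~\ref{lem:GK}}
Let $N$ be the off-diagonal part of $|A|$, so that $\nu(A)\le a_++\rho(N)$. Take any
\[
\lambda\ge t\max_v\big(1+c_v(1/t)+\beta_v/t^2\big).
\]
For a node set $S$, put $Z(S)=\det(\lambda I-N_S)$, where $N_S$ is the principal submatrix and $Z(\emptyset)=1$. Grouping permutations by their cycle through $v\in S$ gives
\[
Z(S)=\lambda Z(S\setminus v)-\sum_{\gamma\ni v,\ \gamma\subseteq S}w(\gamma)Z(S\setminus\gamma).
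\]
We claim that $Z(S)\ge tZ(S\setminus v)>0$ for all $v\in S$. By induction on $|S|$, we have $Z(S\setminus v)>0$ and $Z(S\setminus\gamma)\le t^{1-|\gamma|}Z(S\setminus v)$. Therefore
\[
\frac{Z(S)}{Z(S\setminus v)}\ge\lambda-t\big(c_v(1/t)+\beta_v/t^2\big)\ge t .
\]
So no such $\lambda$ is an eigenvalue of $N$. Since $\rho(N)$ is an eigenvalue, \eqref{eq:GK1} follows. Applying~\eqref{eq:GK1} to each pruning without antagonistic pairs gives~\eqref{eq:GK2}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:LDS}}
Assume $n\ge2$ and fix $0<\eps<1/n$. Set $a_{ii}=\max\{A_{ii},0\}$. For $i\ne j$, set $a_{ij}=|A_{ij}|$ if $\{i,j\}$ is antagonistic, and $a_{ij}=|A_{ij}|+\eps$ otherwise. Write $a_{ij}(y)=a_{ij}e^{y_i-y_j}$ for $y\in\R^n$.

For $p\ge0$, let $Q(p,y)$ be the sum of $\sqrt{p_ip_j}\,a_{ij}(y)$ over all ordered pairs $(i,j)$ that are not antagonistic, including those with $i=j$. With sums over unordered antagonistic pairs, define
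\begin{align*}
G(p,y)&=Q(p,y)+\sum\sqrt{p_ip_j}\,|a_{ij}(y)-a_{ji}(y)|,\\
F(p,y)&=Q(p,y)+\sum\sqrt{p_ip_j}\,\max\{a_{ij}(y),a_{ji}(y)\}.
\end{align*}
Let $\Delta$ be the probability simplex. Taking $q_i=x_i^2$ for a unit vector $x$ shows that
\begin{equation}\label{eq:muG}
\mu_{2,[e^y]}(A)\le\max_{q\in\Delta}G(q,y).
\end{equation}

\emph{Step 1: an equilibrium.}
The function $G$ is concave, nondecreasing, and positively homogeneous in $p$. The function $F$ is convex in $y$ and invariant under $y\mapsto y+s\one$. Let $\Delta_\eps=\{p\in\Delta:p\ge\eps\one\}$. All off-diagonal $a_{ij}$ are positive, so $F(p,\cdot)$ is coercive on $\{y_1=0\}$, uniformly in $p\in\Delta_\eps$. Its minimizers on that hyperplane therefore lie in a compact convex set $Y$ independent of $p$.

By Kakutani's theorem, applied to the two best-response maps on $\Delta_\eps\times Y$, there is a point $(p,y)$ such that $p$ maximizes $G(\cdot,y)$ on $\Delta_\eps$ and $y$ minimizes $F(p,\cdot)$ on $\R^n$. For $q\in\Delta$ we have $(1-n\eps)q+\eps\one\in\Delta_\eps$. Hence~\eqref{eq:muG} gives
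\begin{equation}\label{eq:muG2}
(1-n\eps)\,\mu_{2,[e^y]}(A)\le G(p,y).
\end{equation}

\emph{Step 2: a balanced flow.}
Each subgradient of $\max\{a_{ij}(y),a_{ji}(y)\}$ can be written as
\[
\big(\theta_{ij}a_{ij}(y)-\theta_{ji}a_{ji}(y)\big)(\ee_i-\ee_j),
\]
where $\theta_{ij},\theta_{ji}\in[0,1]$ and $\theta_{ij}\theta_{ji}=0$. If the two terms of the maximum differ, the coefficient of the larger one equals $1$. Put $\theta_{ij}=1$ for all pairs that are not antagonistic. By the optimality of $y$, the coefficients can be chosen so that the numbers $f_{ij}=\theta_{ij}\sqrt{p_ip_j}\,a_{ij}(y)$ satisfy
\begin{equation}\label{eq:flow}
\sum_{i,j}f_{ij}(\ee_i-\ee_j)=0 .
\end{equation}
A term-by-term comparison shows that $G(p,y)\le\sum_{i,j}f_{ij}$. Here an antagonistic pair with $a_{ij}(y)=a_{ji}(y)$ contributes nothing to $G$.

\emph{Step 3: comparison with a pruning.}
Let $N=(\theta_{ij}a_{ij})$. For every $h\in\R^n$, identity~\eqref{eq:flow} and the inequality $e^s\ge1+s$ give
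\[
\sum_{i,j}f_{ij}\le\sum_{i,j}f_{ij}e^{h_i-h_j}\le\mu_{2,[e^{y+h}]}(N).
\]
The last step evaluates the quadratic form at the unit vector $(\sqrt{p_i})_i$. By~\eqref{eq:SW}, it follows that $G(p,y)\le\rho(N)$.

Deleting from $A$ the entries with $\theta_{ij}=0$ gives a pruning $B$ without antagonistic pairs, and $N\le\maj{B}+\eps\one\one^\top$. There are finitely many prunings and $\rho$ is continuous, so $\rho(N)\le\omega(A)+o(1)$ as $\eps\to0$. Together with~\eqref{eq:muG2}, this proves the proposition. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:short}}
Give $v$ the label $0$, and give the other nodes independent uniform labels in $\{1,\dots,k-1\}$. Keep an edge if the label increases along it by $1$ modulo $k$. Every surviving excursion has length $k$, and each cycle of length $k$ through $v$ survives with probability $(k-1)^{1-k}$. Some outcome $B'$ therefore has $H_{B'}(z)=hz^k$ with $h\ge k^{1-k}h_k$.

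If $h>0$, then $1+H_{B'}(1/\lambda)$ vanishes at $\lambda=h^{1/k}e^{\mathrm i\pi/k}$. By~\eqref{eq:zerofree}, $h\le\sec^k(\pi/k)$. This bound decreases with $k$ and equals $8$ at $k=3$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:long}}
Call an excursion \emph{clean} if it has at least $L$ intermediate nodes and each of the first $L$ is visited exactly once. Let $H_{\rm cl}$ be the part of $H_B$ that comes from clean excursions.

Given any excursion, take its first intermediate node and erase the closed walk between the first and the last visit to that node. Do the same at the next remaining node, and continue until $L$ nodes have been treated or $v$ is reached. The result is a clean excursion or a cycle of length at most $L$. The original excursion is determined by the result and by at most $L$ closed walks in the graph of $N$, possibly of length zero, based at the treated nodes.

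Since $(N^k)_{ii}\le\rho(N)^k\le1$, the closed walks at a node $i$ contribute at most $\sum_k(N^k)_{ii}x^k\le(1-x)^{-1}$. Hence
\[
H_B(x)\le(1-x)^{-L}\Big(H_{\rm cl}(x)+\sum_{k\le L}h_kx^k\Big).
\]
By Lemma~\ref{lem:short}, the last sum is at most $8L^L$. This is at most $\frac12(L/\eps)^L$, because $\eps^{-L}\ge16$. So~\eqref{eq:large} implies
\begin{equation}\label{eq:clean}
H_{\rm cl}(x)>\tfrac12(L/\eps)^L .
\end{equation}

Give $v$ the label $0$ and label the other nodes independently. Each of the labels $1,\dots,L$ has probability $\eps/L$, and the label $L+1$ has probability $1-\eps$. Keep the edges whose label pairs are $(s,s+1)$ with $0\le s\le L$, or $(L+1,L+1)$, or $(L,0)$, or $(L+1,0)$. Every excursion of the resulting pruning $B'$ is longer than $L$.

A clean excursion $\gamma$ survives if its first $L$ intermediate nodes receive the labels $1,\dots,L$ in order and its other intermediate nodes receive the label $L+1$. These two sets of nodes are disjoint, so the probability is at least $(\eps/L)^L(1-\eps)^{|\gamma|}$. By~\eqref{eq:clean},
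\[
\mathbb E\,H_{B'}\big(x/(1-\eps)\big)\ge(\eps/L)^LH_{\rm cl}(x)>1/2 ,
\]
and some outcome has the required property. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:water}}
Decreasing $x$ only strengthens the conclusion, so assume $F(x)=1/2$. Put
\[
\lambda_1=1/y,\qquad\lambda_0=1/x,\qquad\lambda_2=2\lambda_0-\lambda_1,
\]
and $M=\log(1+F(y))$. On $\re\lambda>1$, let $G(\lambda)$ be the analytic branch of $\log(1+F(1/\lambda))$ that is real on the real axis.

The coefficients of $F$ are nonnegative, so $\re G\le M$ for $\re\lambda\ge\lambda_1$. On this half-plane the analytic function $W=G/(2M-G)$ satisfies $|W|\le1$ and $|W|\le|G|/M$.

For $\re\lambda\ge\lambda_0$ we have $|F(1/\lambda)|\le1/2$. There $G$ is the principal branch, and $|G(\lambda)|\le2|F(1/\lambda)|$. Since $F$ vanishes to order $L$ at the origin, it follows that $|G|\le(\lambda_0/\lambda_2)^L$ on the line $\re\lambda=\lambda_2$.

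Hadamard's three-lines theorem on the strip $\lambda_1\le\re\lambda\le\lambda_2$, whose middle line passes through $\lambda_0$, gives
\[
|W(\lambda_0)|^2\le(\lambda_0/\lambda_2)^L/M .
\]
On the other hand, $W(\lambda_0)\ge\log(3/2)/(2M)\ge1/(5M)$. Thus $M\ge(\lambda_2/\lambda_0)^L/25$, and $\lambda_2/\lambda_0=2-x/y$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:hard}}
We reduce from satisfiability. Take a CNF formula with $r$ variables and $s$ clauses. By adding tautological clauses, we may assume that every literal occurs. Create nodes $g_0,\dots,g_{r+s}$, and two \emph{gadget nodes} $p_o,q_o$ for each occurrence $o$ of a literal. The edges form the following routes.
\begin{itemize}
\item For each literal $\ell$ of variable $k$, let $o_1,\dots,o_j$ be the occurrences of its negation. Add the route
\[
g_{k-1}\to p_{o_1}\to q_{o_1}\to\dots\to p_{o_j}\to q_{o_j}\to g_k .
\]
\item For each occurrence $o$ in clause $k$, add the route
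\[
g_{r+k-1}\to q_o\to p_o\to g_{r+k}.
\]
\item Add the edge $g_{r+s}\to g_0$.
\end{itemize}
Let $n$ be the number of nodes, $t=2^{-n}/6$, and $W=(n/t)^n$. The edges $(p_o,q_o)$ and $(q_o,p_o)$ are called \emph{inner} and have weight $W^2$. Every other edge is \emph{outer} and has weight $W^{-j}$, where $j$ is the number of its endpoints that are gadget nodes. An edge is negative exactly when it ends at a node $p_o$. The resulting matrix $A$ has polynomial bit size and zero diagonal, and it obeys Dale's law. Its antagonistic pairs are exactly the pairs $\{p_o,q_o\}$.

An essential cycle uses at most one inner edge at each gadget node. Its weight is therefore $W^{-2j}$, where $j$ counts the gadget nodes that it both enters and leaves by outer edges. Each gadget node has exactly one incoming and one outgoing outer edge. So $j=0$ holds precisely when the cycle consists of complete routes, and it then passes through $g_0,\dots,g_{r+s}$ in order.

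Such a closed walk selects one literal for each variable and one occurrence in each clause. It is simple if and only if no selected occurrence is the negation of a selected literal. Hence an essential cycle of weight $1$ exists if and only if the formula is satisfiable.

If the formula is satisfiable, keep only such a cycle. It has length at least three and weight $1$. Whatever its sign, it has an eigenvalue with real part at least $1/2$, so $\alpha^*(A)\ge1/2$.

Otherwise, every essential cycle has weight at most $W^{-2}$. At most $n^n$ cycles pass through any node, so
\[
c_v(1/t)\le n^nW^{-2}t^{-n}\le1,
\]
and~\eqref{eq:GK2} gives $\omega(A)\le2t$. The matrix $A/(3t)$ thus has $\alpha^*\ge2^n$ in the first case and $\omega\le2/3$ in the second. \hfill$\square$

\end{document}
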